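\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\real}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diag}{diag}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{An Exact Separation Principle for Closed-Loop Interval Predictors with Saturated Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer-based feedback placed inside an interval predictor can narrow the predicted intervals. We ask how narrow they can be made. We saturate the observer's correction at exactly the amount by which the measurement reduces the error radius. For bounded-Jacobian systems, the gains minimizing a weighted sum of the resulting predicted widths then follow from two independent recursions, as in LQG control. For linear systems, one such observer attains every tube that can be certified by propagating intervals for the state, estimate and error, whatever nonlinear observer and feedback are used. A linear feedback suffices if the inputs act on disjoint groups of at most two states. Without the saturation, optimal gain selection is NP-hard for the same class of plants. Finally, for nonlinear networks with nodewise sensors and actuators that satisfy two non-amplification conditions, we obtain the exact minimax cost over all strictly causal controllers.
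\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{obust} output-feedback model predictive control (MPC) must bound future states before the measurements that will drive them are available. Tube methods do so by fixing an observer and a feedback and enclosing the closed-loop errors \cite{mayne,kohler}. Intervals are particularly cheap enclosures \cite{derp}.

Brown, Khajenejad, Suresh and Mart\'inez \cite{source} recently proposed an interval predictor for the joint dynamics of the state and the estimation error under $u=u'-K\hat x$. The feedback contracts the predicted width through $|A-BK|$, but injects the width of the error through $|BK|$. They leave the choice of gains to future work. We ask a broader question: what are the narrowest intervals such a predictor can produce, if \emph{any} observer and \emph{any} feedback may be placed in its loop?

Existing separation results do not answer this. The one for interval observers in \cite{khaj} concerns stability, and its controller synthesis depends on the observer gain \cite[Remark 2]{khaj}. Shamma and Tu \cite{shamma} and Houska \cite{houska} prove general separation theorems whose objects are information sets or collections of them. These do not give an explicit controller of the plant's order. Affine output feedback can be optimized by convex programming \cite{goulart}, but nonlinear controllers can do better under bounded noise \cite{stoorvogel}.

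\textit{Statement of Contributions.} We give an observer for which the radii of the estimate and of the error add up to the radius of the state, as variances do for the Kalman filter. This has four consequences.
\begin{enumerate}
\item For bounded-Jacobian plants, the optimal gains of the resulting predictor separate completely, and the optimal cost is explicit (Theorem~\ref{thm:sep}).
\item For linear plants, this observer is optimal among all interval schemes (Definition~\ref{def:scheme}), for all costs and constraints at once. If $B$ is pairwise (Definition~\ref{def:pair}), linear feedback from it is optimal too (Theorem~\ref{thm:all}). One linear program then decides whether any interval scheme meets given polyhedral constraints over the horizon (Theorem~\ref{thm:mpc}).
\item For non-amplifying networks with nodewise sensing and actuation, a variant is minimax optimal among all strictly causal controllers, judged by their exact reachable ranges (Theorem~\ref{thm:causal}).
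\item The saturation removes a computational obstacle: optimizing the gains of the predictor in \cite{source} is NP-hard, even for linear plants with pairwise $B$ (Theorem~\ref{thm:hard}).
\end{enumerate}

Several ingredients have precedents. Saturated innovations were used to reject outliers in \cite{stubborn}, with a different threshold. The optimality of linear estimates of a linear functional is classical \cite{recovery}. Our backward recursion is a Bellman equation with linear value function, like that of \cite{rantzer}, and the change of variables in Section~\ref{sec:mpc} is familiar from superstability \cite{polyak}.

\emph{Notation:} Absolute values, inequalities and minima are entrywise. Superscripts denote vector components, $\one$ is the vector of ones, and $\rho$ is the spectral radius. An interval is a product of closed real intervals. We write $[c\pm a]=\{x:|x-c|\le a\}$, $\rad[c\pm a]=a$ and $[\pm a]=[0\pm a]$. The map $\sat_a$ is the entrywise projection onto $[\pm a]$.

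\section{Preliminaries}
We need three facts. The first is linear programming duality.

\begin{prop}\label{prop:dual}
For a matrix $G$ and vectors $a$ and $p,r\ge0$,
\[
\min_g\big(p^\top|a-Gg|+r^\top|g|\big)=\max\{\lambda^\top a:\ |\lambda|\le p,\ |G^\top\lambda|\le r\},
\]
and both extrema are attained.
\end{prop}

\begin{prop}\label{prop:clip}
If $|g|\le a$, $|g-\hat g|\le b$ and $c=\min(a,b)$, then $|g-\sat_{a-c}(\hat g)|\le c$.
\end{prop}
\begin{proof}
Consider one component. If $b\ge a$, the saturated value is $0$. Otherwise $\sat_{a-b}(\hat g)\ge\min(\hat g,a-b)\ge g-b$, and symmetrically $\sat_{a-b}(\hat g)\le g+b$.
\end{proof}

\begin{defn}\label{def:pair}
A matrix $B\in\real^{n\times m}$ is \emph{pairwise} if its rows can be partitioned into groups of size at most two so that each column is supported in one group.
\end{defn}

This covers inputs that each enter one state equation, sampled double integrators, and both examples in \cite{source}. It places no restriction on $A$.

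The third fact is an exactness statement for the zonotope containment test of \cite{sadra,kulmburg}. It rests on the classical device of summing an inequality over the generators of a zonotope; see, e.g., \cite{wits}.

\begin{prop}\label{prop:affine}
Let $B$ be pairwise, $H=[c\pm s]$, $T=[c'\pm t]$ and $U=[\bar u\pm\sigma]$. If every $x\in H$ admits $u\in U$ with $Ax+Bu\in T$, then $u$ can be chosen as an affine function of $x$.
\end{prop}
\begin{proof}
The problem splits over the groups, so we may assume that $A$ and $B$ have at most two rows. Let $a_0=Ac+B\bar u-c'$, and let $a_j$ be $s^j$ times column $j$ of $A$. The hypothesis says that $a_0+\sum_{j\ge1}\theta^ja_j\in[\pm t]+B[\pm\sigma]$ whenever $|\theta|\le\one$. Equivalently,
\begin{equation}\label{eq:support}
\sum_{j\ge0}|\lambda^\top a_j|\le|\lambda|^\top t+|B^\top\lambda|^\top\sigma\quad\text{for all }\lambda.
\end{equation}
Fix $p,r\ge0$. The set $P=\{\lambda:|\lambda|\le p,\ |B^\top\lambda|\le r\}$ is a symmetric, possibly degenerate, polygon. Hence it is a finite sum of segments with endpoints $\pm\lambda_\alpha$. Its support function is $\sum_\alpha|\lambda_\alpha^\top a|$, so $\sum_\alpha|\lambda_\alpha|\le p$ and $\sum_\alpha|B^\top\lambda_\alpha|\le r$. Summing \eqref{eq:support} over the $\lambda_\alpha$ and using Proposition~\ref{prop:dual} gives
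\[
\sum_{j\ge0}\min_{g_j}\big(p^\top|a_j-Bg_j|+r^\top|g_j|\big)\le p^\top t+r^\top\sigma .
\]
The left side is the minimum of $p^\top t'+r^\top\sigma'$ over the polyhedron of pairs $(t',\sigma')$ for which some $g_0,\dots,g_n$ satisfy $\sum_j|a_j-Bg_j|\le t'$ and $\sum_j|g_j|\le\sigma'$. This polyhedron is upward closed, so any point outside it is strictly separated from it by some $(p,r)\ge0$. It therefore contains $(t,\sigma)$. With the corresponding $g_j$, take $u=\bar u-g_0-\sum_{j:s^j>0}g_j(x^j-c^j)/s^j$.
\end{proof}

\begin{rem}
Proposition~\ref{prop:affine} fails for groups of three. Let $n=3$, $A=\one\one^\top-I$, $B=\one$, $H=T=[\pm\one]$ and $U=[-1,1]$. Then $u=-\operatorname{median}(x)$ works. For $u=u'-Kx$, however, the radii of $u$ and of the three components of $Ax+Bu$ sum to $\sum_j2(|1-K_{1j}|+|K_{1j}|)\ge6>4$.
\end{rem}

\section{Problem Formulation}
\subsection{System Dynamics}
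We study the known plant
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k)+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with $x_k\in\real^n$, $u_k\in\real^m$, $|w_k|\le\omega$, $|v_k|\le\nu$ and $x_0\in[\hat x_0\pm\eps_0]$. As in \cite{source}, controllers are \emph{strictly causal}: $u_k$ is a function of $y_0,\dots,y_{k-1}$.

\subsection{Control Objective}
The next definition keeps the step-by-step propagation of intervals and discards all other structure.

\begin{defn}\label{def:scheme}
An \emph{interval scheme} with horizon $N$ consists of arbitrary maps $u_k=\kappa_k(\hat x_k)$ and $\hat x_{k+1}=\phi_k(\hat x_k,y_k)$, compact intervals $Z_k,U_k$, and possibly unbounded intervals $\hat Z_k,E_k$. The sets
\[
R_k=\{(x,\hat x):\ x\in Z_k,\ \hat x\in\hat Z_k,\ x-\hat x\in E_k\}
\]
must satisfy $[\hat x_0\pm\eps_0]\times\{\hat x_0\}\subseteq R_0$ and, for all $k<N$, $(x,\hat x)\in R_k$, $|w|\le\omega$ and $|v|\le\nu$,
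\[
\kappa_k(\hat x)\in U_k,\qquad\big(f(x)+B\kappa_k(\hat x)+w,\ \phi_k(\hat x,Cx+v)\big)\in R_{k+1}.
\]
We call $(Z_k,U_k)_k$ the \emph{tube} of the scheme.
\end{defn}

The predictor of \cite{source} bounds the state and the error, so it has $\hat Z_k=\real^n$. Interval versions of \cite{mayne} bound the estimate and the error. Any valid decomposition function or other enclosure method is allowed. Given weight vectors $q,r\ge0$, we wish to minimize
\begin{equation}\label{eq:cost}
J=\sum_{k=0}^Nq^\top\rad Z_k+\sum_{k=0}^{N-1}r^\top\rad U_k .
\end{equation}

\subsection{System Assumptions}
\begin{assumption}\label{ass:F}
We have $f(x)=Ax+\mu(x)$, where $|\mu(x)-\mu(x')|\le F|x-x'|$ for all $x,x'$ and a matrix $F\ge0$.
\end{assumption}
This is assumed throughout, and we put $M=|A|+F$. If $f$ has a bounded Jacobian, the decomposition in \cite{source} qualifies with $F=\overline F_\mu$. The plant is \emph{linear} if $\mu=0$ and $F=0$. For infinite horizons only, we also use \cite[Assumption 2]{source}.
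\begin{assumption}\label{ass:stab}
Some gains $L,K$ satisfy $\rho(|A-LC|+F)<1$ and $\rho(|A-BK|+F)<1$.
\end{assumption}

\section{Interval Observer and Predictor Design}
\subsection{Interval Observer}
For any gains $L_k$, define
\begin{equation}\label{eq:obs}
\begin{aligned}
\eps_{k+1}&=\min\big(M\eps_k,\ (|A-L_kC|+F)\eps_k+|L_k|\nu\big)+\omega,\\
d_k&=M\eps_k+\omega-\eps_{k+1},\\
\hat x_{k+1}&=f(\hat x_k)+Bu_k+\sat_{d_k}\big(L_k(y_k-C\hat x_k)\big).
\end{aligned}
\end{equation}
The threshold $d_k\ge0$ is the error radius without the measurement minus the error radius with it. Both $\eps_k$ and $d_k$ can be computed offline.

\begin{prop}\label{prop:obs}
For every input, $|x_k-\hat x_k|\le\eps_k$ implies $|x_{k+1}-\hat x_{k+1}|\le\eps_{k+1}$.
\end{prop}
\begin{proof}
Let $g=f(x_k)-f(\hat x_k)+w_k$ and $\hat g=L_k(y_k-C\hat x_k)$. Then $|g|\le M\eps_k+\omega$ and $|g-\hat g|\le(|A-L_kC|+F)\eps_k+|L_k|\nu+\omega$. The new error is $g-\sat_{d_k}(\hat g)$, so Proposition~\ref{prop:clip} applies.
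\end{proof}

\subsection{Interval Predictor}
Given gains $K_k$ and feedforward inputs $u'_k$, apply $u_k=u'_k-K_k(\hat x_k-\zeta_k)$. Starting from $\zeta_0=\hat x_0$ and $s_0=0$, predict
\begin{equation}\label{eq:pred}
\begin{aligned}
\zeta_{k+1}&=f(\zeta_k)+Bu'_k,& s_{k+1}&=(|A-BK_k|+F)s_k+d_k,\\
Z_k&=[\zeta_k\pm(s_k+\eps_k)],& U_k&=[u'_k\pm|K_k|s_k].
\end{aligned}
\end{equation}

\begin{prop}\label{prop:pred}
Equations \eqref{eq:obs}--\eqref{eq:pred} define an interval scheme with $\hat Z_k=[\zeta_k\pm s_k]$ and $E_k=[\pm\eps_k]$. For constant gains as in Assumption~\ref{ass:stab}, its radii are bounded uniformly in $k$.
\end{prop}
\begin{proof}
We have
\[
\hat x_{k+1}-\zeta_{k+1}=(A-BK_k)(\hat x_k-\zeta_k)+\mu(\hat x_k)-\mu(\zeta_k)+\sat_{d_k}(\cdot).
\]
Thus $|\hat x_k-\zeta_k|\le s_k$ implies $|\hat x_{k+1}-\zeta_{k+1}|\le s_{k+1}$ and $u_k\in U_k$. With Proposition~\ref{prop:obs}, this proves the first claim. For the second, $\eps_k$ is dominated by a stable positive linear system with constant input. Hence $d_k\le M\eps_k$ is bounded, and so is $s_k$.
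\end{proof}

In the state radius $z_k=s_k+\eps_k$, the term $\eps_{k+1}$ cancels:
\begin{equation}\label{eq:z}
\begin{aligned}
z_{k+1}&=(|A-BK_k|+F)s_k+M\eps_k+\omega\\
&=(|A-BK_k|+F)z_k+(|A|-|A-BK_k|)\eps_k+\omega .
\end{aligned}
\end{equation}
For comparison, on a linear plant the radii of the predictor in \cite{source}, initialized with $\tilde z_0=\tilde\eps_0=\eps_0$, obey
\begin{equation}\label{eq:old}
\tilde z_{k+1}=|A-BK_k|\tilde z_k+|BK_k|\tilde\eps_k+\omega,\qquad
\tilde\eps_{k+1}=|A-L_kC|\tilde\eps_k+|L_k|\nu+\omega .
\end{equation}
Since $|A|-|A-BK_k|\le|BK_k|$, induction gives $\eps_k\le\tilde\eps_k$ and $z_k\le\tilde z_k$ for every choice of gains.

\begin{rem}
For nonlinear plants, the boundedness claim in \cite[Proposition 5]{source} needs a correction. That predictor encloses $\mu(\hat x)$ and $\mu(x)$ separately, which adds a lower-left block $2F$ to its comparison matrix. For example, take $A=B=C=K=L=\omega=1$ and $\mu(x)=(x-\tanh x)/2$. Both spectral radii in Assumption~\ref{ass:stab} equal $1/2$. However, $\mu$ increases by at least $\delta/2-1$ across any interval of width $\delta$, so the sum $S_k$ of the two predicted widths satisfies $S_{k+1}\ge\frac32S_k+1$. Proposition~\ref{prop:pred} restores boundedness under the original assumption.
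\end{rem}

\subsection{Optimal Gains}
On nonnegative vectors, define the monotone maps
\[
\Phi(\eps)=\omega+F\eps+\min_L\big(|A-LC|\eps+|L|\nu\big),\qquad
\Psi(p)=q+F^\top p+\min_K\big(|A-BK|^\top p+|K|^\top r\big).
\]
Component $i$ involves only row $i$ of $L$, or only column $i$ of $K$. Each entrywise minimum is therefore attained by a single matrix, found from $n$ linear programs. Set
\[
\eps^\star_0=\eps_0,\quad\eps^\star_{k+1}=\Phi(\eps^\star_k),\qquad p_N=q,\quad p_k=\Psi(p_{k+1}).
\]
Let $L_k^\star$ and $K_k^\star$ be minimizers in $\Phi(\eps_k^\star)$ and $\Psi(p_{k+1})$, and let
\[
d_k^\star=M\eps_k^\star+\omega-\eps_{k+1}^\star,\qquad\gamma_k=M^\top p_{k+1}+q-p_k .
\]
Both vectors are nonnegative, as the choices $L=0$ and $K=0$ show.

\begin{thm}\label{thm:sep}
Under Assumption~\ref{ass:F}, the gains $(L_k^\star,K_k^\star)$ minimize the cost \eqref{eq:cost} of the scheme \eqref{eq:obs}--\eqref{eq:pred} over all gain sequences. The minimum is
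\begin{equation}\label{eq:Jstar}
J^\star=p_0^\top\eps_0+\sum_{k=0}^{N-1}\big(p_{k+1}^\top\omega+\gamma_k^\top\eps_k^\star\big).
\end{equation}
The gains $L_k^\star$ do not depend on $(B,q,r,N)$, and the gains $K_k^\star$ do not depend on $(C,\omega,\nu,\eps_0)$.
\end{thm}
\begin{proof}
For any gains, $\eps_{k+1}\ge\Phi(\eps_k)$. By monotonicity $\eps_k\ge\eps_k^\star$, with equality for $L^\star$. Since $s_k\ge0$, the first line of \eqref{eq:z} and the definition of $\Psi$ give
\begin{equation}\label{eq:step}
\begin{aligned}
q^\top z_k+r^\top|K_k|s_k+p_{k+1}^\top z_{k+1}
&\ge p_k^\top s_k+(q+M^\top p_{k+1})^\top\eps_k+p_{k+1}^\top\omega\\
&=p_k^\top z_k+\gamma_k^\top\eps_k+p_{k+1}^\top\omega,
\end{aligned}
\end{equation}
with equality for $K_k^\star$. Sum over $k$ and use $\gamma_k\ge0$. The independence statements follow from the definitions of $\Phi$ and $\Psi$.
\end{proof}

Formula \eqref{eq:Jstar} matches the LQG cost term by term. The maps $\Phi$ and $\Psi$ replace the two Riccati maps, and $d_k^\star$ replaces the covariance of the Kalman correction. There is also a stationary version.

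\begin{cor}\label{cor:stat}
Let Assumptions~\ref{ass:F} and~\ref{ass:stab} hold, with $\omega>0$ and $q>0$. Then $\Phi$ and $\Psi$ have unique nonnegative fixed points $\bar\eps$ and $\bar p$, each given by one linear program. The associated minimizers satisfy Assumption~\ref{ass:stab}. As constant gains, they minimize $\limsup_NJ/N$ over all gain sequences, with value $\bar p^\top\omega+(M^\top\bar p+q-\bar p)^\top\bar\eps$.
\end{cor}
\begin{proof}
By Proposition~\ref{prop:dual}, $\mathcal S=\{\eps:0\le\eps\le\Phi(\eps)\}$ consists of the $\eps\ge0$ for which there are vectors $h_1,\dots,h_n$ with
\[
|h_i|\le\eps,\qquad|Ch_i|\le\nu,\qquad\eps^i\le(\omega+F\eps+Ah_i)^i .
\]
The set $\mathcal S$ contains $0$ and is mapped into itself by $\Phi$. Every $L$ as in Assumption~\ref{ass:stab} bounds it above by $\eps_L=(I-|A-LC|-F)^{-1}(|L|\nu+\omega)$. Hence $\one^\top\eps$ has a maximizer on $\mathcal S$, and this maximizer is a fixed point.

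Any nonnegative fixed point $\bar\eps$ is positive, and its minimizer $L$ satisfies $(|A-LC|+F)\bar\eps<\bar\eps$. So this $L$ is stabilizing, and $\bar\eps=\eps_L$ is the greatest element of $\mathcal S$. This proves uniqueness. Transposition gives the same statements for $\Psi$.

The iterates $\Phi^k(0)$ increase to $\bar\eps$. Thus $\liminf_k\eps_k\ge\bar\eps$ for all gains, and $\eps_k\to\bar\eps$ for the stationary minimizer. Now average \eqref{eq:step} with $p_k\equiv\bar p$. If $\limsup_NJ/N$ is finite, then $q>0$ implies that $z_N$ has a bounded subsequence, along which $\bar p^\top z_N/N\to0$. This gives the lower bound. For the stationary gains, \eqref{eq:step} is an equality and $z_k$ is bounded.
\end{proof}

\section{Optimality of the Design}
\subsection{Comparison with All Interval Schemes}
We now let the observer and the feedback be arbitrary.

\begin{thm}\label{thm:all}
Let the plant be linear.
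\begin{enumerate}
\item[(a)] Compact intervals $(Z_k,U_k)_k$ form the tube of an interval scheme if and only if there are compact intervals $H_k$ with $\hat x_0\in H_0$ and $H_k+[\pm\eps_k^\star]\subseteq Z_k$ such that, for $k<N$,
\begin{equation}\label{eq:H}
\forall c\in H_k\ \ \exists u\in U_k:\quad[(Ac+Bu)\pm d_k^\star]\subseteq H_{k+1}.
\end{equation}
Every such tube is attained with the observer \eqref{eq:obs} and the gains $L_k^\star$.
\item[(b)] If $B$ is pairwise, the tube of every interval scheme contains, at every step, the tube \eqref{eq:pred} given by $L^\star$ and some $(u'_k,K_k)_k$. In particular, $J^\star$ is the least cost of any interval scheme.
\end{enumerate}
\end{thm}
\begin{proof}
Given the $H_k$, let $\kappa_k(c)$ be an input as in \eqref{eq:H}, and use the observer \eqref{eq:obs} with $L^\star$. By Proposition~\ref{prop:obs}, this is an interval scheme with $\hat Z_k=H_k$ and $E_k=[\pm\eps_k^\star]$.

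Conversely, take any interval scheme. The projection of $R_k$ onto the state is the nonempty compact interval $X_k=Z_k\cap(\hat Z_k+E_k)$. Call the sets $\{x:(x,\hat x)\in R_k\}$ the \emph{fibers} of $R_k$.

\emph{Step 1: An interval $I\subseteq X_k$ lies in a fiber if and only if $\rad I\le\rad E_k$.} Necessity is clear. For sufficiency, work in one coordinate, with $I=[a,b]$. The real intervals $a-E_k$ and $b-E_k$ meet because $\rad I\le\rad E_k$. Each meets $\hat Z_k$ because $a,b\in X_k$. Three pairwise intersecting real intervals have a common point $\hat x$, and its fiber contains $I$.

\emph{Step 2: $\min(\rad X_k,\rad E_k)\ge\eps_k^\star$.} This holds for $k=0$. If it holds for $k$, then by Step 1 some fiber contains an interval $[c\pm\eps_k^\star]$. Fix $i$. Proposition~\ref{prop:dual} with $G=C^\top$ gives $h$ with
\[
|h|\le\eps_k^\star,\qquad|Ch|\le\nu,\qquad(Ah+\omega)^i=(\eps_{k+1}^\star)^i .
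\]
The two choices $(x,v,w)=(c\pm h,\mp Ch,\pm\omega)$ share the estimate, the input and the output $Cc$. Their successors therefore lie in one fiber of $R_{k+1}$, and they differ by $2(\eps_{k+1}^\star)^i$ in coordinate $i$. This proves the claim for $k+1$.

\emph{Step 3.} Put $H_k=\{c:[c\pm\eps_k^\star]\subseteq X_k\}$. It is a nonempty compact interval, and $\hat x_0\in H_0$. For $c\in H_k$, Steps 1 and 2 place $[c\pm\eps_k^\star]$ in the fiber over some $\hat x$. With $u=\kappa_k(\hat x)\in U_k$, the interval $X_{k+1}$ contains $A[c\pm\eps_k^\star]+Bu+[\pm\omega]$, and hence its interval hull. That hull has center $Ac+Bu$ and radius $|A|\eps_k^\star+\omega=d_k^\star+\eps_{k+1}^\star$. This is \eqref{eq:H}, and (a) follows.

For (b), apply Proposition~\ref{prop:affine} with $H=H_k$ and $T=\{c:[c\pm d_k^\star]\subseteq H_{k+1}\}$. It gives an affine selection $\bar\kappa_k$ in \eqref{eq:H}. Let $-K_k$ be its linear part, and let $u'_k=\bar\kappa_k(\zeta_k)$. Suppose $[\zeta_k\pm s_k]\subseteq H_k$, as holds for $k=0$. Taking interval hulls of affine images gives $[u'_k\pm|K_k|s_k]\subseteq U_k$ and $[\zeta_{k+1}\pm|A-BK_k|s_k]\subseteq T$. Thus $[\zeta_{k+1}\pm s_{k+1}]\subseteq H_{k+1}$. By induction, $[\zeta_k\pm(s_k+\eps_k^\star)]\subseteq Z_k$ for all $k$. Theorem~\ref{thm:sep} now gives $J\ge J^\star$.
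\end{proof}

\begin{rem}
For general $B$, part (a) still reduces the optimal design to a linear program. Condition \eqref{eq:H} is \eqref{eq:support} with $t=\rad H_{k+1}-d_k^\star\ge0$. It suffices to test the possible facet normals of $[\pm t]+B[\pm\sigma]$, with degenerate cases obtained as limits of $t>0$. Each normal is orthogonal to $n-1$ independent columns of $[I\ B]$. This leaves at most $\binom{n+m}{m+1}$ fixed directions, so the program has polynomial size for fixed $m$.
\end{rem}

\subsection{Comparison with All Causal Controllers}
Intervals discard correlations between coordinates, so Theorem~\ref{thm:all} does not bound the performance of every controller. We next identify a class of networks where nothing is lost in the worst case. The \emph{exact cost} of a controller is \eqref{eq:cost}, with $Z_k$ and $U_k$ the interval hulls of the states and inputs that can actually occur.

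Let $B=C=I$. We allow $\nu^i=\infty$ for a missing sensor and $r^i=\infty$ for a missing actuator, in which case $u^i\equiv0$. We set $0\cdot\infty=0$. For a matrix $M\ge0$, let $\mathcal F_M$ be the set of maps with $|f(x)-f(x')|\le M|x-x'|$ for all $x,x'$. With $\pi_{N+1}=0$, define in this subsection
\[
h_k=\min(\eps_k,\nu),\quad\eps_{k+1}=Mh_k+\omega,\qquad
p_k=M^\top\pi_{k+1}+q,\quad\pi_k=\min(p_k,r).
\]
Let $D_k$ be the diagonal zero-one matrix selecting the indices with $r^i<p_{k+1}^i$. Moving the saturation inside $f$, we use the controller
\begin{equation}\label{eq:net}
\hat x_{k+1}=f\big(\hat x_k+\sat_{\eps_k-h_k}(y_k-\hat x_k)\big)+u_k,\qquad
u_k=-D_k\big(f(\hat x_k)-f(\zeta_k)\big),
\end{equation}
where $\zeta_{k+1}=f(\zeta_k)$ and $\zeta_0=\hat x_0$.

\begin{thm}\label{thm:causal}
Let $B=C=I$. For every $f\in\mathcal F_M$, the exact cost of \eqref{eq:net} is at most
\[
V=p_0^\top\eps_0+\sum_{k=1}^N\big[\pi_k^\top\omega+(p_k-\pi_k)^\top(M\eps_{k-1}+\omega)\big].
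\]
Suppose also that $Mh_k\le\nu+\omega$ and $M^\top\pi_k\le r$ for $0\le k\le N$. Then, for $f(x)=Mx$, every strictly causal controller has exact cost at least $V$. Hence $V$ is the largest optimal exact cost over $f\in\mathcal F_M$.
\end{thm}

The two non-amplification conditions hold if $M\nu\le\nu+\omega$ and $M^\top r\le r$. For example, they hold for every doubly substochastic $M$ with uniform $\nu$ and $r$, whatever $q$, $\omega$, $\eps_0$ and $N$ are.

\begin{proof}
Write $g_k=p_k-\pi_k\ge0$. If $|x_k-\hat x_k|\le\eps_k$, Proposition~\ref{prop:clip} puts the corrected estimate inside $f$ in \eqref{eq:net} within $h_k$ of $x_k$. By induction, $|x_k-\hat x_k|\le\eps_k$ and $|\hat x_k-\zeta_k|\le s_k$, where $s_0=0$ and
\[
s_{k+1}=(I-D_k)Ms_k+M(\eps_k-h_k).
\]
Also $|u_k|\le D_kMs_k$. For $z_k=s_k+\eps_k$ we get $z_{k+1}=(I-D_k)Ms_k+M\eps_k+\omega$, and so
\[
q^\top z_k+r^\top D_kMs_k+p_{k+1}^\top z_{k+1}
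=p_k^\top z_k+\pi_{k+1}^\top\omega+g_{k+1}^\top(M\eps_k+\omega).
\]
Summing over $k$ proves the upper bound.

Now let $f(x)=Mx$ and fix any strictly causal controller. We bound its state radii in two ways. First,
\begin{equation}\label{eq:hide}
\rad Z_{k+1}\ge M\eps_k+\omega,\qquad 0\le k<N.
\end{equation}
For $k=0$, use $x_0=\hat x_0\pm\eps_0$ and $w_0=\pm\omega$. For $k\ge1$, consider the two runs with
\[
x_0=\hat x_0\pm h_0,\qquad w_j=\pm(h_{j+1}-Mh_j)\ \ (j<k-1),\qquad v_j=\mp h_j\ \ (j<k),
\]
and $w_{k-1}=w_k=\pm\omega$. They are admissible because $Mh_j-\omega\le\min(Mh_j+\omega,\nu)=h_{j+1}\le Mh_j+\omega$. By induction their outputs agree through time $k-1$, so their inputs agree through time $k$. Half the difference of their states is $h_{k-1}$ at time $k-1$, then $\eps_k$, then $M\eps_k+\omega$. This proves \eqref{eq:hide}.

Second, consider the two runs with $x_0=\hat x_0\pm\eps_0$, $w\equiv\pm\omega$ and $v\equiv0$. Let $\xi_k$ and $\eta_k$ be half the differences of their states and inputs. Then
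\[
\xi_0=\eps_0,\qquad\xi_{k+1}=M\xi_k+\eta_k+\omega,\qquad\xi_k\le\rad Z_k,\qquad|\eta_k|\le\rad U_k .
\]
Since $q-g_k=\pi_k-M^\top\pi_{k+1}$ and $0\le\pi_k\le r$, summation by parts gives
\[
q^\top\xi_0+\sum_{k=1}^N(q-g_k)^\top\xi_k
=p_0^\top\eps_0+\sum_{k=1}^N\pi_k^\top(\eta_{k-1}+\omega)
\ge p_0^\top\eps_0+\sum_{k=1}^N\big(\pi_k^\top\omega-r^\top|\eta_{k-1}|\big).
\]
Finally, $M^\top\pi_{k+1}\le r$ implies $g_k\le q$. We may therefore split the state weight between the two bounds:
\[
q^\top\rad Z_k\ge(q-g_k)^\top\xi_k+g_k^\top(M\eps_{k-1}+\omega),\qquad1\le k\le N.
\]
Adding these inequalities, the cost at time $0$ and the input cost yields the lower bound $V$.
\end{proof}

For $f(x)=Mx$ and finite $\nu,r$, the recursions above are those of Theorem~\ref{thm:sep}, and $V=J^\star$. Under the conditions of Theorem~\ref{thm:causal}, the design of Theorem~\ref{thm:sep} is then itself optimal among all strictly causal controllers.

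\subsection{Hardness without Saturation}
In \eqref{eq:old}, the term $|BK_k|\tilde\eps_k$ acts as a fixed charge for using a column of $K_k$. This makes gain selection combinatorial.

\begin{thm}\label{thm:hard}
Minimizing $\sum_{k=0}^Nq^\top\tilde z_k$ subject to \eqref{eq:old} is NP-hard, over constant gains and over time-varying gains. This holds with $N=4$, $\omega=0$, $\nu=0$, one output, pairwise $B$, and entries of $A,B,C$ in $\{0,\pm1\}$.
\end{thm}
\begin{proof}
We reduce from vertex cover \cite{karp}. Let the graph $(\mathcal V,\mathcal E)$ have minimum cover size $\tau$. The plant has the scalar states below, where ${}^+$ denotes the successor and $e=\{i,j\}$ ranges over edges with $i<j$:
\begin{gather*}
a_0^+=b_0^+=0,\qquad a_1^+=a_0,\qquad b_1^+=b_0,\qquad b_2^+=b_1,\\
c_{e,i}^+=a_1+u_e,\qquad c_{e,j}^+=a_1-u_e,\qquad
\chi_i^+=b_2+\sum_{e\ni i}c_{e,i}\quad(i\in\mathcal V),\\
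t_1^+=\sum_{i\in\mathcal V}\chi_i+u_*,\qquad t_2^+=u_* .
\end{gather*}
The output is $a_0$. The initial radius is $2$ at $a_0$, $1$ at $b_0$, and $0$ elsewhere. The weight is $2$ at $t_1$, $1$ at $t_2$, and $0$ elsewhere. We show that the optimum is $2|\mathcal V|+4|\mathcal E|+2\tau$.

Take any gains. The radius $\tilde z_1$ equals $2$ at $a_1$. Since $|1-\theta|+|1+\theta|\ge2$ for all $\theta$, the entries of $\tilde z_2$ at $c_{e,i}$ and $c_{e,j}$ sum to at least $4$. Let $m_i$ be the sum of $\tilde z_2$ over the states $c_{e,i}$ with $e\ni i$. Then $\sum_im_i\ge4|\mathcal E|$, and $\{i:m_i\ge2\}$ is a vertex cover.

At $\chi_i$ we have $\tilde z_3=1+m_i$. We also have $\tilde\eps_3\ge1$ there, because $L_kC$ changes only the column of $a_0$. Let $\theta_i$ be the entry of $K_3$ from $\chi_i$ to $u_*$. Then
\[
q^\top\tilde z_4\ge\sum_i\big[(2|1-\theta_i|+|\theta_i|)(1+m_i)+3|\theta_i|\big]
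\ge\sum_i\big[2+m_i+\min(m_i,2)\big],
\]
since each summand is minimized at $\theta_i=0$ or $\theta_i=1$. The last sum is at least the claimed value.

Conversely, let $S$ be a minimum cover. Choose the constant $L$ that cancels the entry of $A$ from $a_0$ to $a_1$. Let $K$ have entry $\pm1$ from $a_1$ to each $u_e$, with the sign that sends the whole radius $4$ to an endpoint in $S$. Put $\theta_i=1$ for $i\in S$, and let all other entries be zero. Then $\tilde\eps_k$ vanishes at $a_1$ and at every $c_{e,i}$, and $\tilde\eps_3=1$ at every $\chi_i$. Also $m_i=0$ for $i\notin S$, and no cost is incurred before time $4$. The cost is $\sum_{i\in S}(4+m_i)+2|\mathcal V\setminus S|$, which is the claimed value.
\end{proof}

\section{Output-feedback MPC}\label{sec:mpc}
\subsection{Optimization Problem}
Suppose we require $x_k\in\X$ and $u_k\in\U$. Run the observer \eqref{eq:obs} with $L^\star$. With the substitution $Y_\ell=K_\ell\diag(s_\ell)$, the feedback gains can be optimized online along with the feedforward inputs. At time $k$, minimize any chosen objective subject to
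\begin{equation}\label{eq:mpc}
\begin{gathered}
|\hat x_k-\zeta_0|\le s_0,\qquad\zeta_{\ell+1}=f(\zeta_\ell)+Bu'_\ell,\qquad
s_{\ell+1}\ge|A\diag(s_\ell)-BY_\ell|\one+Fs_\ell+d_{k+\ell}^\star,\\
[u'_\ell\pm|Y_\ell|\one]\subseteq\U,\qquad[\zeta_\ell\pm(s_\ell+\eps_{k+\ell}^\star)]\subseteq\X,
\end{gathered}
\end{equation}
for $\ell<N$, with the last constraint also imposed at $\ell=N$. Put $K_\ell=Y_\ell\diag(s_\ell)^\dagger$, where $\dagger$ is the pseudoinverse, and apply $u_k=u'_0-K_0(\hat x_k-\zeta_0)$. For a linear plant and polyhedral $\X,\U$, the constraints are those of a linear program of polynomial size.

\subsection{Feasibility}
For recursive feasibility we use the usual terminal condition.
\begin{assumption}\label{ass:term}
There is a set $\X_f$ of pairs $(\zeta,s)$ such that, for every $k\ge0$, each $(\zeta_N,s_N)\in\X_f$ admits $u'_N$, $Y_N$ and $(\zeta_{N+1},s_{N+1})\in\X_f$ satisfying the constraints that \eqref{eq:mpc} acquires when $N$ is increased by one.
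\end{assumption}

\begin{thm}\label{thm:mpc}
(a) For a linear plant with pairwise $B$, \eqref{eq:mpc} is feasible at $k=0$ if and only if some interval scheme has all $Z_\ell\subseteq\X$ and $U_\ell\subseteq\U$.

(b) Under Assumptions~\ref{ass:F} and~\ref{ass:term}, add the constraint $(\zeta_N,s_N)\in\X_f$. Then feasibility at $k=0$ implies feasibility, $x_k\in\X$ and $u_k\in\U$ for all $k$.
\end{thm}
\begin{proof}
A feasible point satisfies $|A-BK_\ell|s_\ell\le|A\diag(s_\ell)-BY_\ell|\one$ and $|K_\ell|s_\ell\le|Y_\ell|\one$. The proof of Proposition~\ref{prop:pred} remains valid with enlarged radii, so this point defines an interval scheme within the constraints. The converse in (a) is Theorem~\ref{thm:all}(b).

For (b), the same argument gives $x_k\in\X$, $u_k\in\U$ and $|\hat x_{k+1}-\zeta_1|\le s_1$. The solution shifted by one step and extended by Assumption~\ref{ass:term} is therefore feasible at time $k+1$.
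\end{proof}

\section{Numerical Examples}
\subsection{Linear CSTR}
The stirred tank reactor of \cite{source,derp} has
\[
A=\begin{bmatrix}0.745&-0.002\\5.610&0.780\end{bmatrix},\quad
B=\begin{bmatrix}5.6\times10^{-6}\\0.464\end{bmatrix},\quad
C=\begin{bmatrix}0&1\end{bmatrix},\quad
\omega=\begin{bmatrix}0.02\\0.4\end{bmatrix},\quad\nu=0.1 .
\]
For $q=\one$ and $r=0.01$, Corollary~\ref{cor:stat} gives $L=[-0.002\ \ 0.780]^\top$, $K=[5.610\ \ 0.780]/0.464$ and $\bar\eps\approx[0.079\ \ 0.922]^\top$. The table lists the stationary radii of three interval schemes with these gains. In the first row, the input radius is $|K|(\tilde z+\tilde\eps)$. The second row is \eqref{eq:pred} with $d_k$ replaced by $|LC|\bar\eps+|L|\nu$.

\begin{center}
\begin{tabular}{l|cc}
Scheme & Radius of $x^2$ & Radius of $u$\\\hline
Linear observer, intervals for state and error & 1.56 & 6.23\\
Linear observer, intervals for estimate and error & 1.72 & 1.51\\
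Saturated observer & 1.56 & 1.22
\end{tabular}
\end{center}

\subsection{Integrator with a Noisy Sensor}
Saturation can improve the actual closed loop as well as its enclosure. Let $f(x)=x$, $B=C=1$, $\hat x_0=0$ and $\eps_0=\nu+\omega$, with $\nu,\omega>0$. For $K=L=1$ and $u'=0$, we get $d_k=\omega$ and
\[
|x_k|\le\nu+2\omega,\qquad|u_k|\le\omega\qquad\text{for all }k.
\]

Now take any affine strictly causal controller, possibly time-varying and of any order, that guarantees $|u_k|\le\sigma$ for some $\sigma>0$. Each $u_k$ is affine in the signals $y_j-\sum_{i<j}u_i=x_0+\sum_{i<j}w_i+v_j$, $j<k$. Varying $v$ shows that its coefficients have absolute sum at most $\sigma/\nu$. The coefficient of $w_{T-1-i}$ in $x_T$ is therefore at least $1-i\sigma/\nu$. Moreover, the coefficient of $x_0$ in $x_T$, minus the sum of those of the $v_j$, equals $1$. For $T\ge\nu/\sigma$, it follows that
\[
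\sup|x_T|\ge\nu+\omega\sum_{i\ge0}\max(1-i\sigma/\nu,0)\ge\nu+\frac{\omega\nu}{2\sigma}.
\]
Matching our state bound thus requires $\sigma\ge\nu/4$. The ratio of the two input amplitudes is at least $\nu/(4\omega)$, which is unbounded as $\omega\to0$.

\section{Conclusion and Future Work}
Saturating the innovation at the reduction in error radius makes the gain design of a closed-loop interval predictor separate exactly. For linear plants with pairwise inputs, no other observer, feedback or enclosure method gives a better interval scheme, whereas the unsaturated gain design is NP-hard.

For nonlinear plants, we have proved optimality over the gains of our predictor, and minimax optimality for the networks of Theorem~\ref{thm:causal}. The best interval scheme for an individual nonlinear plant remains open. There the attainable error radius depends on where the tube lies, so control can affect estimation.

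\begin{thebibliography}{99}
\bibitem{source} S. Brown, M. Khajenejad, A. Suresh, and S. Mart\'inez, ``Robust output-feedback MPC for nonlinear systems with applications to robotic exploration,'' arXiv:2504.09768, 2025.
\bibitem{mayne} D. Q. Mayne, S. V. Rakovi\'c, R. Findeisen, and F. Allg\"ower, ``Robust output feedback model predictive control of constrained linear systems,'' \emph{Automatica}, vol. 42, 2006.
\bibitem{kohler} J. K\"ohler, M. A. M\"uller, and F. Allg\"ower, ``Robust output feedback model predictive control using online estimation bounds,'' arXiv:2105.03427, 2021.
\bibitem{derp} A. dos Reis de Souza, D. Efimov, T. Ra\"issi, and X. Ping, ``Robust output feedback model predictive control for constrained linear systems via interval observers,'' \emph{Automatica}, vol. 135, 2022.
\bibitem{khaj} M. Khajenejad, ``Optimal dynamic control of bounded Jacobian discrete-time systems via interval observers,'' arXiv:2504.21832, 2025.
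\bibitem{shamma} J. S. Shamma and K.-Y. Tu, ``Set-valued observers and optimal disturbance rejection,'' \emph{IEEE Trans. Autom. Control}, vol. 44, 1999.
\bibitem{houska} B. Houska, ``Intrinsic separation principles,'' arXiv:2307.04146, 2023.
\bibitem{goulart} P. J. Goulart and E. C. Kerrigan, ``Output feedback receding horizon control of constrained systems,'' \emph{Int. J. Control}, vol. 80, 2007.
\bibitem{stoorvogel} A. A. Stoorvogel, ``Nonlinear $\mathcal L_1$ optimal controllers for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 40, 1995.
\bibitem{stubborn} A. Alessandri and L. Zaccarian, ``Stubborn state observers for linear time-invariant systems,'' \emph{Automatica}, vol. 88, 2018.
\bibitem{recovery} C. A. Micchelli and T. J. Rivlin, ``A survey of optimal recovery,'' in \emph{Optimal Estimation in Approximation Theory}. Plenum, 1977.
\bibitem{rantzer} A. Rantzer, ``Explicit solution to Bellman equation for positive systems with linear cost,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2022.
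\bibitem{polyak} B. T. Polyak, ``Extended superstability in control theory,'' \emph{Autom. Remote Control}, vol. 65, 2004.
\bibitem{sadra} S. Sadraddini and R. Tedrake, ``Linear encodings for polytope containment problems,'' arXiv:1903.05214, 2019.
\bibitem{kulmburg} A. Kulmburg, L. Sch\"afer, and M. Althoff, ``Approximability of the containment problem for zonotopes and ellipsotopes,'' arXiv:2404.11185, 2024.
\bibitem{wits} H. S. Witsenhausen, ``Metric inequalities and the zonoid problem,'' \emph{Proc. Amer. Math. Soc.}, vol. 40, 1973.
\bibitem{karp} R. M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972.
\end{thebibliography}

\end{document}
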